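\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the $L^p$ estimates for fully coupled FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Meng and Yang on fully coupled FBSDEs with Lipschitz coefficients of linear growth. The theorem states that, on any finite horizon, conditional $L^2$ estimates with a constant $C_1$ independent of the initial time imply $L^p$ estimates ($p>2$), provided that the Lipschitz constant $L_\sigma$ of the diffusion in $Z$ is small. Our proof applies It\^o's formula to one scalar process and then uses the maximal inequality for positive supermartingales. It needs no small-time theory, no partition of the time interval and no Burkholder--Davis--Gundy inequality. It works whenever $L_\sigma\sqrt{C_1}<(\sqrt{p-1}-\sqrt{p-2})^2$. This is weaker than the explicit condition of Meng and Yang, and an example shows that the order $1/p$ of the bound cannot be improved.
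\end{abstract}

\section{Introduction}

Backward stochastic differential equations go back to Bismut \cite{Bi73} in the linear case and to Pardoux and Peng \cite{PP90} in the nonlinear case. In optimal control they come coupled with a forward equation, and form a forward-backward system (FBSDE). Square integrable solutions of such systems have been constructed by contraction (Antonelli \cite{An93}, Pardoux and Tang \cite{PT99}), by continuation (Hu and Peng \cite{HP95}, Yong \cite{Yo97}, Peng and Wu \cite{PW99}), and by decoupling (Ma et al.\ \cite{MPY94,MWZZ15}, Delarue \cite{De02}).

Moments of order $p>2$ are needed, for instance, in the stochastic maximum principle; see Hu et al.\ \cite{HJX18}. On short time intervals they were obtained, under various assumptions, by Delarue \cite{De02}, Li and Wei \cite{LW14}, Xie and Yu \cite{XY20} and Yong \cite{Yo20}. Yong also asked whether an $L^2$-solution must be an $L^p$-solution for some $p>2$. Meng and Yang \cite[Theorem 2.1]{MY21} showed that this is so on any finite horizon if conditional $L^2$ estimates hold uniformly in the initial time and the diffusion has a small Lipschitz constant in $Z$.

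Their proof starts from the observation that the $L^2$ estimates bound the backward component $Y$ pointwise by the forward component $X$. They then divide $[0,T]$ into short intervals, quote the small-time $L^p$ theory on each, and join the estimates by induction. The related global results of Ma et al.\ \cite[Theorem 8.3]{MWZZ15}, Hua and Luo \cite[Theorem 4.3]{HL22} and Zhou \cite[Lemma 4.7]{Zh25} also proceed by reduction to short intervals.

We keep the observation of Meng and Yang and replace everything after it by one computation. Normalize the equation so that the pointwise bound reads $|Y|^2\le a^2+|X|^2$, and put
\[
V_s=a^2+|X_s|^2-\theta|Y_s|^2+\eta\int_0^s|Z_u|^2\dd u,\qquad 0<\theta<1,\quad \eta>0.
\]
The pointwise bound makes $V$ dominate all three quantities to be estimated, while the minus sign puts a negative multiple of $|Z|^2$ into its drift. For suitable constants and some $q>p$, the process $(e^{-\lambda s}V_s)^{q/2}$ is a supermartingale, and the theorem follows.

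The ingredients have precedents. Indefinite quadratic forms in $(X,Y)$ appear in the bridges and Lyapunov operators of Yong \cite{Yo97,Yo10}. Proving a moment inequality by exhibiting a function of two processes that is a supermartingale is the method of Burkholder \cite{Bu84}. Giving up a little of the exponent in order to bound a supremum without the Burkholder--Davis--Gundy (BDG) inequality is the idea behind the stochastic Gronwall lemmas of Scheutzow \cite{Sc13} and Hudde et al.\ \cite{HHM19}. No result of these papers is used in the proof of the main theorem.

This paper contributes the following:

i). An elementary proof of the theorem of Meng and Yang, in which one lemma gives both the growth estimate and the stability estimate;

ii). An explicit bound on $L_\sigma$ under which the theorem holds, and which covers the quantitative version \cite[Theorem 5.1]{MY21};

iii). An example showing that such a bound must depend on both $p$ and the $L^2$ constant, and that ours has the right order.

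Section \ref{sec:2} contains the assumptions and the whole proof. Section \ref{sec:3} discusses the size of $L_\sigma$ and is not needed for that proof. Section \ref{sec:4} concludes.

\section{Main results}\label{sec:2}

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\F,P)$, with augmented natural filtration $\{\F_t\}$. In particular, $\F_0$-measurable random variables are a.s.\ constant. For $t\in[0,T]$ and an $\F_t$-measurable $\xi$, consider
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
\dd X_s&=b(s,\Theta_s)\dd s+\sigma(s,\Theta_s)\dd B_s,\\
\dd Y_s&=-f(s,\Theta_s)\dd s+Z_s\dd B_s,\qquad s\in[t,T],\\
X_t&=\xi,\qquad Y_T=\Phi(X_T),
\end{aligned}
\right.
\end{equation}
where $\Theta=(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^m$. The coefficients may be random: $b,\sigma,f$ are progressively measurable and $\Phi$ is $\F_T$-measurable. For $p\ge2$ write
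\[
\Lambda_{t,p}(\Theta)=\sup_{t\le s\le T}|X_s|^p+\sup_{t\le s\le T}|Y_s|^p+\Big(\int_t^T|Z_s|^2\dd s\Big)^{p/2}.
\]
An \emph{$L^p$-solution} is a progressively measurable solution with $X,Y$ continuous and $E[\Lambda_{t,p}(\Theta)]<\infty$. We make the following assumptions.

\begin{description}
\item[(H2.1)] There is a constant $L$ such that, a.s., for all $(s,x,y,z)$,
\[
|b(s,x,y,z)|+|\sigma(s,x,y,z)|+|f(s,x,y,z)|+|\Phi(x)|\le L(1+|x|+|y|+|z|).
\]
\item[(H2.2)] There are constants $K,L_\sigma\ge0$ such that, a.s., for all arguments and for $g=b,f$,
\begin{align*}
|g(s,x,y,z)-g(s,x',y',z')|&\le K(|x-x'|+|y-y'|+|z-z'|),\\
|\sigma(s,x,y,z)-\sigma(s,x',y',z')|&\le K(|x-x'|+|y-y'|)+L_\sigma|z-z'|,\\
|\Phi(x)-\Phi(x')|&\le K|x-x'|.
\end{align*}
\item[(H2.3)] There is a constant $C_1>0$ such that, for all $t\in[0,T]$ and all bounded $\F_t$-measurable $\xi,\xi'$, equation \eqref{fbsde} has $L^2$-solutions $\Theta^{t,\xi},\Theta^{t,\xi'}$, and any such solutions satisfy
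\begin{align}
E[\Lambda_{t,2}(\Theta^{t,\xi})\mid\F_t]&\le C_1(1+|\xi|^2),\label{L2a}\\
E[\Lambda_{t,2}(\Theta^{t,\xi}-\Theta^{t,\xi'})\mid\F_t]&\le C_1|\xi-\xi'|^2.\label{L2b}
\end{align}
\end{description}

Taking $\xi=\xi'$ in \eqref{L2b} shows that the $L^2$-solution is unique. These are the hypotheses of \cite[Theorem 2.1]{MY21}, where (H2.3) is imposed for all $\xi,\xi'\in L^p$ and $L_\sigma$ is required to be sufficiently small. To quantify the smallness, set
\[
\theta_p=\big(\sqrt{p-1}-\sqrt{p-2}\big)^2\in(0,1),\qquad p>2.
\]
The roots of $(1-\theta)^2=4(p-2)\theta$ are $\theta_p$ and $1/\theta_p$, and their sum is $4p-6$. Hence $\theta_p>1/(4p-6)$ and, for $0\le\theta<1$,
\begin{equation}\label{theta}
\theta<\theta_p\iff 4(p-2)\theta<(1-\theta)^2.
\end{equation}

\subsection{A supermartingale estimate}

The idea is visible in the case without drifts.

\begin{example}
Let $b=f=0$ and $|\sigma(s,x,y,z)|\le\theta|z|$ with $0<\theta<1$, and consider a solution with $|Y|\le|X|$. The drift of $|X|^2$ is $|\sigma|^2$, for which we have no bound in terms of $X$. However, $|X|^2-\theta|Y|^2$ lies between $(1-\theta)|X|^2$ and $|X|^2$, and its drift is
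\[
|\sigma|^2-\theta|Z|^2\le-\theta(1-\theta)|Z|^2 .
\]
When $\theta$ is small, this negative term can also absorb the It\^o correction that arises on taking a power.
\end{example}

The next lemma carries this out for general It\^o processes. It assumes no moments.

\begin{lemma}\label{lem}
Let $p>2$, $0<\theta<\theta_p$, $N\ge0$ and $a>0$. Let
\[
\dd x_s=\beta_s\dd s+\gamma_s\dd B_s,\qquad \dd y_s=\varphi_s\dd s+z_s\dd B_s,\qquad s\in[0,T],
\]
be It\^o processes in $\R^n$ and $\R^m$, and put $r_s=(a^2+|x_s|^2)^{1/2}$. Suppose that, a.s., for almost every $s$,
\begin{equation}\label{hyp}
|y_s|\le r_s,\qquad |\beta_s|+|\varphi_s|\le N(r_s+|z_s|),\qquad |\gamma_s|\le Nr_s+\theta|z_s|.
\end{equation}
Then $E[\Lambda_{0,p}(x,y,z)]\le Cr_0^p$, where $C$ depends only on $p,\theta,N,T$.
\end{lemma}

\begin{proof}
By \eqref{theta} we can fix $q>p$, depending only on $p$ and $\theta$, such that
\[
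2\eta:=\theta(1-\theta)-\frac{4(q-2)\theta^2}{1-\theta}>0.
\]
By continuity, $|y_s|\le r_s$ for all $s$. Therefore
\begin{equation}\label{V}
V_s:=r_s^2-\theta|y_s|^2+\eta\int_0^s|z_u|^2\dd u\ \ge\ (1-\theta)r_s^2+\eta\int_0^s|z_u|^2\dd u\ >\ 0 .
\end{equation}
We omit the time variable. It\^o's formula gives $\dd V=\mu\,\dd s+2\nu\,\dd B$, where
\[
\mu=2\langle x,\beta\rangle-2\theta\langle y,\varphi\rangle+|\gamma|^2-(\theta-\eta)|z|^2,
\qquad
\nu=\langle x,\gamma\rangle-\theta\langle y,z\rangle,
\]
and then
\begin{equation}\label{ito}
\dd V^{q/2}=\frac q2\,V^{q/2-1}\Big[\Big(\mu+(q-2)\frac{\nu^2}{V}\Big)\dd s+2\nu\,\dd B\Big].
\end{equation}
From \eqref{hyp} we have $|\nu|\le r(Nr+2\theta|z|)$. Using \eqref{hyp} again, and $V\ge(1-\theta)r^2$, we get
\[
\mu+(q-2)\frac{\nu^2}{V}\le 2Nr(r+|z|)+(Nr+\theta|z|)^2-(\theta-\eta)|z|^2+\frac{q-2}{1-\theta}(Nr+2\theta|z|)^2 .
\]
By the definition of $\eta$, the coefficient of $|z|^2$ on the right is $-\eta$. So the right side equals $c_1r^2+c_2r|z|-\eta|z|^2$, with $c_1,c_2\ge0$ depending only on $q,\theta,N$. Consequently
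\[
\mu+(q-2)\frac{\nu^2}{V}\le\Big(c_1+\frac{c_2^2}{4\eta}\Big)r^2\le\lambda V,
\qquad\text{where }\lambda=\frac{1}{1-\theta}\Big(c_1+\frac{c_2^2}{4\eta}\Big).
\]

By \eqref{ito}, the positive process $S_s=(e^{-\lambda s}V_s/V_0)^{q/2}$ has nonpositive drift. By localization and Fatou's lemma it is a supermartingale, and $S_0=1$. The maximal inequality $P(\sup_sS_s\ge u)\le1/u$ now gives
\[
E\Big[\sup_{s\le T}S_s^{p/q}\Big]\le1+\int_1^\infty u^{-q/p}\dd u=\frac q{q-p}.
\]
Since $V_0\le r_0^2$, it follows that
\[
E\Big[\sup_{s\le T}V_s^{p/2}\Big]\le\frac q{q-p}\,e^{\lambda pT/2}\,r_0^p .
\]
Together with \eqref{V} and $|x|,|y|\le r$, this proves the lemma.
\end{proof}

\subsection{$L^p$ estimates}

We can now prove the theorem of Meng and Yang.

\begin{theorem}\label{main}
Assume {\rm(H2.1)--(H2.3)}. Let $p>2$, and suppose that
\begin{equation}\label{small}
L_\sigma\sqrt{C_1}<\theta_p .
\end{equation}
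Then, for $t=0$ and every $\xi\in\R^n$, FBSDE \eqref{fbsde} has a unique $L^p$-solution. There is a constant $C_2$, depending only on $p,T,L,K,L_\sigma,C_1$, such that for all $\xi,\xi'\in\R^n$,
\begin{align}
E[\Lambda_{0,p}(\Theta^{0,\xi})]&\le C_2(1+|\xi|^p),\label{Lpa}\\
E[\Lambda_{0,p}(\Theta^{0,\xi}-\Theta^{0,\xi'})]&\le C_2|\xi-\xi'|^p.\label{Lpb}
\end{align}
\end{theorem}

\begin{proof}
Write $\Theta=\Theta^{0,\xi}$, $\Theta'=\Theta^{0,\xi'}$ and $M=\sqrt{C_1}$, and fix $\theta\in(L_\sigma M,\theta_p)$. Following \cite{MY21}, we first show that, a.s., for all $t\in[0,T]$,
\begin{equation}\label{cone}
|Y_t|^2\le M^2(1+|X_t|^2),\qquad |Y_t-Y'_t|\le M|X_t-X'_t| .
\end{equation}
Fix $t$ and $k\ge1$, and let $A=\{|X_t|+|X'_t|\le k\}\in\F_t$. On $[t,T]$, the processes $1_A\Theta+1_{A^c}\Theta^{t,0}$ and $1_A\Theta'+1_{A^c}\Theta^{t,0}$ are $L^2$-solutions with the bounded initial values $1_AX_t$ and $1_AX'_t$. Apply \eqref{L2a} and \eqref{L2b} to them, and keep on the left only the value of the $Y$-component at time $t$, which is $\F_t$-measurable. This gives \eqref{cone} a.s.\ on $A$. Letting $k\to\infty$ and using continuity in $t$, we obtain \eqref{cone}.

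To prove \eqref{Lpa}, take $(x,y,z)=(X,Y/M,Z/M)$ and $a=1$ in Lemma \ref{lem}. Then $|y|\le r$ by \eqref{cone}. Along the solution, (H2.1) and (H2.2) give
\begin{gather*}
|b|+|f|\le L\big((2+M)r+M|z|\big),\\
|\sigma|\le L+K(|X|+|Y|)+L_\sigma|Z|\le(L+K+KM)r+\theta|z| .
\end{gather*}
Since $(\beta,\gamma,\varphi)=(b,\sigma,-f/M)$, condition \eqref{hyp} holds with $N$ depending only on $L,K,M$. The lemma yields \eqref{Lpa}. Thus $\Theta$ is an $L^p$-solution. It is the only one, because every $L^p$-solution is an $L^2$-solution.

To prove \eqref{Lpb}, take $(x,y,z)=(X-X',(Y-Y')/M,(Z-Z')/M)$ and any $a>0$. Again $|y|\le r$ by \eqref{cone}, and (H2.2) gives
\begin{gather*}
|g(s,\Theta)-g(s,\Theta')|\le K\big((1+M)r+M|z|\big),\qquad g=b,f,\\
|\sigma(s,\Theta)-\sigma(s,\Theta')|\le K(1+M)r+\theta|z| .
\end{gather*}
So \eqref{hyp} holds with $N$ depending only on $K,M$. The lemma gives $E[\Lambda_{0,p}(x,y,z)]\le C(a^2+|\xi-\xi'|^2)^{p/2}$ with $C$ independent of $a$. Letting $a\downarrow0$ proves \eqref{Lpb}.
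\end{proof}

\begin{remark}
The smallness of $L_\sigma$ is not quantified in \cite[Theorem 2.1]{MY21}. It is made explicit, in terms of $p$, $K$ and $C_1$, in \cite[Theorem 5.1]{MY21}. Corollary \ref{cor:Kp} below shows that this explicit condition implies \eqref{small}. Example \ref{ex} shows that the theorem would be false if the smallness were understood to be uniform in $p$ or in $C_1$.
\end{remark}

Yong's question asks only for some $p>2$. For this, $L_\sigma\sqrt{C_1}<1$ is enough.

\begin{corollary}
Assume {\rm(H2.1)--(H2.3)} and $\kappa:=L_\sigma\sqrt{C_1}<1$. Then the conclusions of Theorem \ref{main} hold for $2<p<2+(1-\kappa)^2/(4\kappa)$ if $\kappa>0$, and for all $p>2$ if $\kappa=0$.
\end{corollary}

\begin{proof}
By \eqref{theta}, these values of $p$ satisfy \eqref{small}.
\end{proof}

\section{Extensions: the size of $L_\sigma$}\label{sec:3}

We first compare \eqref{small} with the condition in \cite[Theorem 5.1]{MY21}. Let $\underline K_p,\overline K_p>0$ be constants for which the BDG inequalities
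\[
\underline K_p\,E\Big(\int_0^T|Z_s|^2\dd s\Big)^{p/2}\le E\sup_{t\le T}\Big|\int_0^tZ_s\dd B_s\Big|^p\le\overline K_p\,E\Big(\int_0^T|Z_s|^2\dd s\Big)^{p/2}
\]
hold. That theorem rests on the small-time result of Yong \cite{Yo20}. It assumes $K_pL_\sigma K<1$ and $K_pL_\sigma\sqrt{C_1}<1$, where
\[
K_p=\overline K_p^{1/p}\Big(\frac p{p+1}+2\underline K_p^{-1/p}\,\frac{2p-1}{p-1}\Big).
\]
(In \cite{Zh25}, Yong's constant is quoted with $p/(p-1)$ in place of $p/(p+1)$. We discard this term, so the next result holds for both versions.)

\begin{corollary}\label{cor:Kp}
Assume {\rm(H2.1)--(H2.3)}, and let $p>2$. If $K_pL_\sigma\sqrt{C_1}<1$, then \eqref{small} holds, and hence so do the conclusions of Theorem \ref{main}.
\end{corollary}

\begin{proof}
Put $R=(\overline K_p/\underline K_p)^{1/p}$. If $Z$ is square integrable and $v$ is predictable with values $\pm1$, the BDG and Doob inequalities give
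\begin{equation}\label{transform}
\Big\|\int_0^Tv_sZ_s\dd B_s\Big\|_p\le\frac{Rp}{p-1}\Big\|\int_0^TZ_s\dd B_s\Big\|_p .
\end{equation}
Burkholder \cite{Bu84} proved that, for $p\ge 2$, the least constant $c$ such that $\|\sum_jv_jD_j\|_p\le c\|\sum_jD_j\|_p$ for all finite real dyadic martingale difference sequences $(D_j)$ and all predictable signs $(v_j)$ is $p-1$. Realize the dyadic coin tosses as the signs of successive increments of $B$. By martingale representation, these transforms are then special cases of those in \eqref{transform}. Hence $R\ge(p-1)^2/p$, and
\[
K_p\ge2R\,\frac{2p-1}{p-1}\ge\frac{2(p-1)(2p-1)}p=4p-6+\frac2p>\frac1{\theta_p}.\qedhere
\]
\end{proof}

Next we show that \eqref{small} has the right order. The example adapts the classical use of alternating signs to bound martingale transforms from below; compare \cite{Bu84}.

\begin{example}\label{ex}
There is an absolute constant $c$ with the following property. For every $p\ge6$ and $M\ge1$, there is a scalar linear FBSDE satisfying (H2.1)--(H2.3) with
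\[
T=2,\qquad K=L=1,\qquad L_\sigma=\frac3{pM},\qquad C_1=cM^2,
\]
whose $L^2$-solution $\Theta^{0,1}$ is not an $L^p$-solution.

\smallskip
\emph{Construction.} Put $h=1/p$, $\ell=3/(pM)$ and $t_j=1-2^{-j}$ for $j\ge0$. For $j\ge1$ let $\varepsilon_j=\sgn(B_{t_j}-B_{t_{j-1}})$, and let $J$ be the first $j$ with $\varepsilon_j=-1$, so that $P(J=j)=2^{-j}$. The variables $D_j=h(1+h)^{j-1}\varepsilon_j1_{\{J\ge j\}}$ are martingale differences for $\{\F_{t_j}\}$. Since $(1+h)^2<2$, the sum $\sum_j|D_j|=(1+h)^J-1$ is in $L^2$. Define
\[
U=1+\sum_jD_j=(1-h)(1+h)^{J-1},\qquad W=\frac1\ell\sum_j(-1)^jD_j .
\]
Since $(1+h)^p\ge2$, we have $E[U^p]=\infty$. The terms of $W$ with $j<J$ alternate in sign and increase in size, so
\[
|W|\le\frac{2h}\ell(1+h)^{J-1}=\frac{2M}{3(1-h)}\,U\le MU .
\]
Thus $G=W/U$ is $\F_1$-measurable and $|G|\le M$. Take $f=0$, $\Phi(x)=Gx/(1+|G|)$, and
\[
(b,\sigma)=\big(0,(-1)^j\ell z\big)\ \text{ on }[t_{j-1},t_j),\qquad (b,\sigma)=\big(\sgn(G)\,y,0\big)\ \text{ on }[1,2].
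\]
Then (H2.1) and (H2.2) hold with $K=L=1$ and $L_\sigma=\ell$.

\smallskip
\emph{Verification of \textup{(H2.3)}.} Let $t\ge1$. For an $L^2$-solution on $[t,2]$, the process $Y$ is a martingale, so
\[
Y_s=E[\Phi(X_2)\mid\F_s]=\frac G{1+|G|}\big(X_s+(2-s)\sgn(G)Y_s\big).
\]
That is, $Y_s=GX_s/(1+(s-1)|G|)$. Hence $Y$ has finite variation, and is therefore constant in time. It follows that
\[
Y_s=\frac{G\xi}{1+(t-1)|G|},\qquad Z_s=0,\qquad X_s=\xi+(s-t)\sgn(G)Y_t .
\]
Conversely, these formulas define a solution, with $|Y|\le M|\xi|$ and $|X|\le2M|\xi|$.

For $t<1$, the problem thus reduces to the FBSDE on $[t,1]$ with terminal condition $Y_1=GX_1$. Given $\chi\in L^2(\F_1)$, let $Z$ be the integrand in the martingale representation of $G\chi$, and map $\chi$ to $\xi+\int_t^1\sigma(s,Z_s)\dd B_s$. By It\^o's isometry, this map is a contraction of $L^2(\F_1)$ with constant $\ell M\le1/2$. Its fixed point $X_1$ determines the unique $L^2$-solution, and
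\[
E[X_1^2\mid\F_t]=\xi^2+\ell^2E\Big[\int_t^1Z_s^2\dd s\Bigm|\F_t\Big],\qquad
E\Big[\int_t^1Z_s^2\dd s\Bigm|\F_t\Big]\le M^2E[X_1^2\mid\F_t].
\]
So $E[X_1^2\mid\F_t]\le\frac43\xi^2$. Doob's inequality on $[t,1]$ and the bounds on $[1,2]$ now give $E[\Lambda_{t,2}(\Theta^{t,\xi})\mid\F_t]\le cM^2\xi^2$ for all $t\in[0,2]$, with $c$ absolute. By linearity, (H2.3) follows.

\smallskip
\emph{Failure in $L^p$.} Write $U=1+\int_0^1\zeta_s\dd B_s$, so that $D_j=\int_{t_{j-1}}^{t_j}\zeta_s\dd B_s$. On $[0,1]$, the solution with $X_0=1$ is
\[
X_s=E[U\mid\F_s],\qquad Y_s=E[W\mid\F_s],\qquad Z_s=(-1)^j\zeta_s/\ell\quad\text{for } s\in[t_{j-1},t_j).
\]
Indeed, $\sigma(s,Z_s)=\zeta_s$ and $Y_1=W=GX_1$. But $X_1=U\notin L^p$.
\end{example}

Taking $M=1$ and $p\to\infty$ shows that the bound on $L_\sigma$ must depend on $p$. Taking $p=6$ and $M\to\infty$ shows that it must depend on $C_1$, even when $p,K,L,T$ are fixed. Finally, $L_\sigma\sqrt{C_1}=3\sqrt c/p$ in the example, while $\theta_p>1/(4p)$. So for $p\ge6$ the threshold in \eqref{small} is optimal up to an absolute factor. We do not claim that $\theta_p$ itself is optimal.

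\section{Conclusion}\label{sec:4}

Under (H2.1)--(H2.3) and $L_\sigma\sqrt{C_1}<\theta_p$, the passage from $L^2$ to $L^p$ takes two steps. The $L^2$ estimates bound $Y$ pointwise by $X$, as Meng and Yang observed. This bound yields a single positive supermartingale that controls $X$, $Y$ and $\int|Z|^2\dd s$ on the whole of $[0,T]$. The argument recovers both the main theorem of \cite{MY21} and its quantitative version, with a bound on $L_\sigma$ of the optimal order $1/(p\sqrt{C_1})$.

\end{document}
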